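# The KRK Endgame Beyond Rectangles: Forcing Mate on Pinch-Free Boards Built from n×n Tiles, n ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and rook force mate against a lone king on the $n\times n$ board. We ask what happens when many such boards are put together in the plane, side to side, into a connected region with corridors, dead ends and any number of holes. Suppose that $n\ge3$ and that the region has no pinch, that is, no point at which just two diagonally opposite tiles meet. We prove that white, on turn, wins from every legal position, and needs $O(nN)$ moves on a board of $N$ tiles. The statement fails for $n\le2$, and it fails for every $n\ge 3$ if pinches are allowed. The order $nN$ cannot be lowered. The proof gives an explicit strategy and uses no computer search.

## 1. Introduction

Janičić, Marić and Maliković [JMM19] verified a Bratko-style strategy for the endgame of king and rook against king (KRK) on all $n\times n$ boards with $n\ge4$. The strategy is built around the *room*, a rectangle that the rook cuts off and that white gradually shrinks.

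This depends on the shape of the board. If the board has holes, the lines of the rook need not cut anything off. Black can run around a hole, and the white king, being no faster, need never catch up. In a corridor of width three, the black king attacks a whole cross-section, so an unprotected rook cannot even bar the way. This raises several questions:

- Is the win a property of rectangles, or does it survive on boards of general shape?
- Do enough holes give black a draw?
- How narrow may the corridors be?

We answer them for boards assembled from copies of the $n\times n$ board. Precise definitions are in Section 3. The fifty-move rule is not in force.

**Theorem 1.1.** *There is an absolute constant $c$ with the following property. Let $n\ge3$, and consider a board that consists of $N$ tiles of size $n\times n$, is connected through the sides of its tiles, and has no pinch. From every legal KRK position with white on turn, white can force mate within $cnN$ moves.*

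The main idea is to replace the room by *height*. The rook alone need not confine black, but it can stop him from going back down: he cannot pass over the top of a hole without being checked one row higher. If he keeps climbing, he runs out of board. If he stops, white gains spare moves, brings up the king and forces him to climb again. For $n=3$ the check comes at the last possible moment.

**Overview of the paper.** Section 2 recalls what we need about rectangular boards. Section 3 describes the boards and disposes of stalemate. Section 4 builds the strategy and proves it correct. Section 5 counts the moves and shows that the hypotheses are needed. Related work is in Section 6, and conclusions are in Section 7.

## 2. Background

We use one published result, and only for $n=4$ and $n=5$.

**Theorem 2.1** ([JMM19]). *On the $n\times n$ board with $n\ge4$, white can force mate from every legal KRK position with white on turn.*

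The strategy behind this theorem goes back to Bratko [Bra78]. It keeps the rook between the kings, squeezes the room with the rook, approaches with the king, and calls the rook home when it is in danger. Section 4.2 adapts these four ideas and keeps some of their names.

## 3. Problem Representation

### 3.1. Boards and Positions

A *tile* is a set of squares $[nu,nu+n-1]\times[nv,nv+n-1]\subset\mathbb Z^2$, with $u,v\in\mathbb Z$. A *board* is a finite union of tiles that is connected through common sides. It has a *pinch* if, of the four tiles around some point, exactly two diagonally opposite ones belong to it. Until Section 5.2 we assume that $n\ge3$ and that there is no pinch.

A king steps to any of its eight neighbours that lie on the board. *Row* and *column* refer to coordinates. A *rank* or *file* is a maximal unbroken horizontal or vertical run of board squares. The rook moves and attacks along its rank and file, so it does not cross holes.

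A *position* contains all three pieces and has white on turn, the kings not adjacent, and black not in check. We always write

$$\text{white king}=(k,l),\qquad \text{rook}=(r,j),\qquad \text{black king}=(x,y).$$

Moves of the white king and rook to $(u,v)$ are written $K(u,v)$ and $R(u,v)$. Each white move is followed by an arbitrary reply. When a rule prescribes several moves, coordinates refer to the position before the first. If the rook is sent to the square it already occupies, that move is omitted. We freely reflect and transpose the board.

### 3.2. Stalemate

**Lemma 3.1.** *If white has a stalemating move, then white can force mate in a bounded number of moves.*

*Proof.* We first describe stalemates, with black on $(0,0)$. Suppose that both squares $(\pm1,0)$ are on the board. After a reflection, so are $(-1,1),(0,1),(1,1)$. The rook does not give check, so it can guard $(\pm1,0)$ only along a file. Neither white piece guards both of these squares. So, say, the rook is in column $1$ and the king in column $-2$. Then $(0,1)$ is free unless the rook is on $(1,1)$, where it can be captured. This is a contradiction, and the same argument applies vertically.

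Hence black is in a corner. As there is no pinch, we may take his only neighbours to be $(1,0),(0,1),(1,1)$. The king cannot guard both $(1,0)$ and $(0,1)$. Up to transposition, therefore, either

- (i) the rook is protected on $(1,1)$, or
- (ii) the king is on $(2,0)$ and the rook is on the rank through $(0,1)$.

Next we exhibit two winning patterns.

**(P1)** *Black is on $(0,0)$, the king is on $(2,0)$ or $(2,1)$, and the rook is on, or can move to, the rank through $(0,2)$.* If the rook is on that rank, $R(0,2)$ mates. Otherwise it moves there, and black goes to $(0,1)$. White plays $K(2,1)$ or, if the king is there already, moves the rook to $(1,2)$ or $(2,2)$. Black returns to $(0,0)$, and $R(0,2)$ mates.

**(P2)** *The rook is on $(2,1)$, the king is on one of $(1,2),(2,2),(3,0),(3,1),(3,2)$, and black is on $(0,0)$ or $(1,0)$.* Black can only alternate between these two squares. With the king on $(1,2)$ and black on $(0,0)$, the move $R(2,0)$ mates. If $(3,1)$ is on the board, white reaches this position, using the triangle $(3,1),(3,2),(2,2)$ to correct the parity. Otherwise the king goes to $(1,2)$. If black is then on $(1,0)$, white plays $R(0,1)$, black goes to $(2,0)$, and $R(0,0)$ mates.

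Now consider the position before the stalemating move. If the move takes the rook along its file into (ii), then (P1) applies. Otherwise, up to transposition, the rook is on a square $(r,1)$ of the rank through $(0,1)$, and the king is adjacent to $(1,1)$ or stands on $(3,l)$ with $-1\le l\le3$. If $r=1$ we may also assume $k\ge l$.

- If the king is on $(0,2)$, then $r\ge2$ and $R(r,0)$ mates.
- If it is on $(2,0)$ or $(2,1)$, then (P1) applies.
- If it is on $(3,1)$ and $r\ge4$, then $K(2,1)$, $R(r,2)$, $R(0,2)$ mates.
- Otherwise $R(2,1)$ leads to (P2). A king on $(3,3)$ needs the further move $K(2,2)$. A king on $(3,-1)$ needs $K(3,0)$, a square that exists because there is no pinch. ∎

Accordingly, we call a position *won* if white can leave black without a legal move, never losing the rook. From now on we need not check that black has a reply.

### 3.3. Auxiliary Notions

**Band, hall.** A *band* is a maximal horizontal or vertical run of tiles. It is a *hall* if it is at least six squares long. A band that is not a hall is a single tile, and then $n\le5$.

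Fix a horizontal band $A=[s,e]\times[0,t]$, where $t=n-1\ge2$.

**Door, sill.** A *door* is a maximal interval $[a,b]\subseteq[s,e]$ for which $[a,b]\times\{t+1\}$ is on the board. This set of squares is the *sill* of the door.

**Shaft, chimney.** Going straight up from a door, we pass through zero or more horizontal bands that are not halls. These form the *shaft*. Let $h$ be the first row above the shaft, with $h=t+1$ if the shaft is empty. If the board ends there, the *chimney* of the door is its shaft. Otherwise $h$ is the bottom row of a horizontal hall $C$. The chimney then consists of $[a,b]\times[t+1,h+1]$ and the *side squares*, which are the squares of $C$ in $\{a-1,b+1\}\times\{h,h+1\}$.

**Low, high, exit.** Squares of $A$ and of its sills are *low*. All other chimney squares are *high*. An *exit* is a square of $C$ that is adjacent to the chimney but not in it. It lies in row $h+2$, in column $a-2$, or in column $b+2$.

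```
row 5    H H H # # # E E E E E .
row 4    H H H # # # H H H H E .
row 3    S S S # # # S S S H E .
row 2    A A A A A A A A A # # #
row 1    A A A A A A A A A # # #
row 0    A A A A A A A A A # # #
```
*Figure 1. A hall with two doors, for $n=3$: sills (S), high squares (H), exits (E) and missing squares (#).*

When black is in a chimney or on an exit, the letters $a,b,h,C$ refer to that chimney.

**Aimed.** A rook in $A$ or in the shaft is *aimed* if $a\le r\le b$ and the white king is not on $\{r\}\times[j,h]$.

The following facts hold, together with their mirror images, because tiles have side at least three, doors are maximal, and there is no pinch.

- **(F1)** Each door has at least three columns, and at least three columns separate any two doors.
- **(F2)** If $(b+1,h)$ is a side square, then $(b+i,h-1)$ is missing for $i=1,2,3$. If $a>s$, then $(a-1,t+i)$ is missing for $i=1,2,3$.
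- **(F3)** A king step from a low square to a row $\ge0$ ends on a low or high square. The only possible steps from $A$ to a high square are $(e,t)\to(e+1,t+1)$ and $(s,t)\to(s-1,t+1)$. A step from a high square ends on a low square, in the same chimney, or on an exit of that chimney.
- **(F4)** Let black be above the rook. Suppose that he is low and the rook is in $A$, or that he is in a chimney and the rook is aimed. Then all his neighbours in column $r$ lie on the rook's file.

## 4. The Strategy and Its Correctness

### 4.1. Holding with the Rook Alone

A position is *held* in a hall $A$ if

- the rook is in $A$, on a row $j\le t-1$,
- the white king is not on the rook's rank, and
- black is on a low or high square with $y>j$.

It is *trailing* if, moreover, $j=0$ and the white king has a path within the rows $\le-1$ to a square directly below $A$.

We use the following consequence of (F3) throughout. Suppose that the three conditions hold after a white move, that the rook cannot be captured, and that it is aimed if black is high. Then every reply gives a held position or puts black on an exit with the rook aimed.

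**Lemma 4.1 (Landing).** *Suppose that black is on an exit, the rook is aimed, and the white king is not on the bottom rank of $C$. Then $R(r,h)$ leads to a position held in $C$. It is trailing if the king is in $A$, in the shaft, or has a path within the rows $\le -1$ to a square directly below $A$.*

*Proof.* No exit is adjacent to $(r,h)$. If $y>h$, the claim follows from (F3) applied to $C$. If $y=h$, black is in check on, say, $(b+2,h)$. By (F2) the three squares below him are missing, so he must go to row $h+1$. For the last claim, the king can walk to $(a,h-1)$ through $A$ and the shaft. ∎

Up to and including Lemma 4.9, white lands as soon as black steps on an exit, and the result is always trailing. We do not mention this possibility each time.

A held position is *quiet* if black is in $A$ with $|x-r|\ge2$, or on a sill, or high with the rook aimed from column $a$ or $b$. In a quiet position the rook is not attacked, so white has a spare move.

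**Lemma 4.2.** *From a held position, at most two rook moves along the rank lead to a quiet position, or to black on an exit with the rook aimed.*

*Proof.* Suppose the position is not quiet. If black is high, the rook goes to one of the columns $a,b$ that differs from $k$. This is safe because $y\ge j+2$. If black now returns to $A$, then by (F3) he arrives on $(a,t)$ or $(b,t)$. He cannot step onto the rook's file, so $|x-r|=b-a\ge2$. Every other reply also gives a quiet position or an exit.

If black is in $A$ with $|x-r|\le1$, the rook goes to an end of its rank at distance at least three from column $x$. There is such an end because $A$ is a hall. After the reply, the position is quiet or black is high. ∎

### 4.2. Squeezing with Both Pieces

We say that white *advances* from a position if white can force either that black has no move, or a trailing position in the hall at the top of some chimney of $A$.

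In a *chimney position*, black is in a chimney, $a\le r\le b$, $t\le j<\min(y,h)$, and the king is adjacent to the rook on row $j-1$.

**Lemma 4.3.** *White advances from every chimney position.*

*Proof.* Black is not in check, so by reflection $x>r$. White brings the king directly below the rook and then, if $r=b$, plays $R(b-1,j)$. Now
$$a\le r\le b-1,\qquad x>r,\qquad y>j,\qquad (k,l)\in\{(r,j-1),(r+1,j-1)\}.$$
The following rules cover all cases and restore these conditions.

1. If $(x,y)=(r+1,j+1)$, the king moves to the other of its two squares.
2. If $x\ge r+2$ and $r\le b-2$, play $R(r+1,j)$, followed by $K(r+1,j-1)$ if $k=r$.
3. If $x=r+1$ and $y\ge j+2$, play $K(r+1,j)$ and then $R(r,j+1)$. After the first move the king keeps black off row $j+1$.
4. If $r=b-1$ and $x=b+1$, play $R(r,j+1)$, followed by $K(r,j)$ if $j+1<h$.

The rook is always aimed. It is protected except after the first move of rule 4, when it is two columns away from black.

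If the rook reaches row $h$, the reply gives a trailing position in $C$. This needs checking only when rule 4 gives check to black on $(b+1,h)$. In that case the king guards $(b,h-1)$, and the other squares below black are missing by (F2), so he must go up.

Rule 1 is never used twice in succession, and the other rules increase the bounded quantity $r+j$. ∎

A position is *divided* if the rook is in the hall $A$ with $j\le t-1$, black is low or high with $y>j$, and, up to reflection,

- $s\le k<r$ and $|l-j|\le1$;
- either $x>r$, or $r=a$ and black is on a side square in column $a-1$.

In the second alternative $a>s$, so by (F2) black is above a nonempty shaft. While the rook stays in column $a$, he can leave those side squares only by an exit.

**Lemma 4.4.** *White advances from every divided position.*

*Proof.* White uses the first applicable rule below. From rule 4 on, the king is on $(r-1,j)$ or $(r-1,j+1)$.

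1. *Aim.* If black is high and $r<a$, play $R(a,j)$.
2. *RookHome.* If the rook is attacked and $k<r-1$, play $R(k+1,j)$.
3. *Approach.* If $k<r-1$ or $l=j-1$, play $K(\min(k+1,r-1),j)$.
4. *Wait.* If $(x,y)=(r+1,j+1)$, move the king to the other of its two squares.
5. *Lift.* If $y\ge j+2$ and $j\le t-2$, play $R(r,j+1)$.
6. *Squeeze.* If $y=j+1$, or if black is on a sill and $r\le a-2$, play $K(r,j+1)$ and then $R(r+1,j)$. If black has meanwhile become high and $a>r+1$, the second move is $R(a,j)$ instead.
7. *Climb.* Otherwise $j=t-1$ and black is in a chimney with $r\ge a-1$.
   - If $r\ge a$, play $R(r,t)$ and $K(r,t-1)$.
   - If $r=a-1$, black is on the sill. Play $R(a-1,t)$, and then both $R(a,t)$ and $K(a-1,t-1)$. The rook moves first if black has become high, and the king moves first otherwise.

*Rules 1–6 lead to divided positions.* Aim is safe because $y\ge j+2$. After it, black cannot use column $a$. By (F2), he can be to the left of that column only on a side square or an exit. Rules 2–5 leave the rook protected or unattacked, and aimed if black is high. Its rank and, by (F4), its file keep black on his side.

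In Squeeze, initially $x\ge r+2$, and the king on $(r,j+1)$ guards $(r+1,j+1)$ and $(r+1,j+2)$. If $y=j+1$, black therefore stays in the columns $\ge r+2$. If he starts on a sill with $r\le a-2$, the same follows with (F2). The second move is then protected, or it is an Aim move.

*Climb leads to a chimney position.* The rook's rank keeps black above row $t$, and the rook is aimed whenever black moves from a high square. The rook is unprotected only when $R(a,t)$ precedes the king move. Black is then in row $t+2$ or column $b+1$, so he cannot capture it.

*Termination.* The bounded numbers $j$ and $k$ never decrease. Lift increases $j$, and Squeeze increases $k$. Approach increases $k$ or brings the king from row $j-1$ to row $j$, which happens at most once for each $j$.

After Aim, black replies to a row $\ge j+2$ or a column $\ge b$, so none of the rules 1, 2, 4 comes next. RookHome is not followed by RookHome, and Wait is followed by neither RookHome nor Wait. So these three rules are used at most three times in succession. ∎

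**Lemma 4.5.** *White advances from every held position with $s\le k\le e$ and $|l-j|=1$.*

*Proof.* At each turn, white first looks for the following two cases or their mirror images.

- If black is high and $k<a$, then $R(a,j)$ leads to a divided position, as with Aim.
- Otherwise, if $x\ge k+2$, then $R(k+1,j)$ does so. The rook is protected, and it is aimed if black is high.

If neither applies, then $|x-k|\le1$, and $k\in[a,b]$ if black is high.

*Suppose $l=j-1$.* If $r\ne k$, play $R(k,j)$ and start again. If $r=k$, then by reflection $x=k+1$. If $k>s$, the move $K(k-1,j)$ leads to a divided position. If $k=s$, play $K(s+1,j-1)$ and start again. This last case cannot recur, since now $s<k<e$.

*Suppose $l=j+1$*, so that $y\ge j+3$. Fix a column $m=k\pm1$ in the same tile as the king. If $r\ne m$, play $R(m,j)$ and start again. Now let $r=m$. If $j+2<t$, then $R(m,j+2)$ reduces to the case $l=j-1$.

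If $j+2\ge t$, black is in a chimney. When $k\in[a,b]$, the move $R(m,j+2)$ leads to a chimney position or, if $j+2=h$, to a trailing position in $C$. When $k\notin[a,b]$, black is on the sill and $j+2=t$. Say $x=a=k+1$. Then $R(a,j)$ gives check, and the king guards $(a-1,t)$. By (F2) black must go to column $a+1$, and the position is divided. ∎

**Proposition 4.6.** *Every trailing position is won. Hence so are the positions of Lemmas 4.3, 4.4 and 4.5.*

*Proof.* Use induction on the number of horizontal halls higher than $A$. White repeatedly reaches a quiet position by Lemma 4.2 and moves the king one step along its path. The step is legal, because the path lies in the rows $\le-1$ and $y\ge1$. Either white lands in a higher hall, or the king arrives directly below $A$ and white advances by Lemma 4.5. In both cases the induction hypothesis finishes the proof. ∎

By symmetry, Proposition 4.6 holds for each of the four choices of the upward direction. White will now use this freedom.

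### 4.3. Bringing the King from Anywhere

**Lemma 4.7.** *A position held in $A$, with the white king in $A$, is won.*

*Proof.* By Proposition 4.6 we may assume $|l-j|\ge2$. White reaches a quiet position and plays $R(r,j')$, where $j'=l\pm1$ lies strictly between $l$ and $j$. Then $1\le j'\le t-1$.

Black is either in $A$ with $|x-r|\ge2$ or on a row $\ge j'+2$, so he cannot capture the rook. If he is high, the rook is still aimed. After his reply he is above or below row $j'$. Reflecting vertically in the second case, we have a position of Lemma 4.5. ∎

**Lemma 4.8.** *A position with all three pieces in one hall is won.*

*Proof.* Let the hall be horizontal. If $l\ne j$, then $y\ne j$, and Lemma 4.7 applies after a reflection. Let $l=j$ and, by reflection, $r<k$.

If $x\le k-2$, then $y\ne j$, and $R(k-1,j)$ leads to a reflected divided position. If $x\ge r+2$, the rook moves to a row of the hall other than $j$ and $y$, and Lemma 4.7 applies.

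Black is not in check, so the remaining case is $x=r+1$ with $k\in\{r+1,r+2\}$. By reflection $y\ge j+2$. If $k=r+1$ or $y\ge j+3$, then $R(r,j+1)$ is safe and leads to Lemma 4.7. Otherwise white plays $K(r+1,j)$. Black replies to a low square in column $r+1$ or $r+2$ and in a row $\ge j+2$. Now $R(r,j+1)$ is protected and leads to Lemma 4.7. ∎

**Lemma 4.9 (Entering).** *Let black be in a hall $H$. Suppose that the rook is in $H$, or that its rank or file crosses $H$ and does not contain the white king. If the white king is in $H$, the position is won. Otherwise white can force a win or a position held in $H$, for some choice of the upward direction.*

*Proof.* Let $H=[s,e]\times[0,t]$ be horizontal. If the rook is in $H$, then Lemma 4.8 applies or the position is already held. So let the rook be outside $H$, and note that $x\ne r$.

Call a row $j'$ of $H$ *safe* if $j'\ne y$ and $(r,j')$ is not adjacent to black. There is a safe row unless $n=3$, $y=1$ and $|x-r|=1$. In that case the rook makes a waiting move along its file, within its own tile. After any reply black is still in $H$, and there is a safe row.

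The rook moves to a safe row $j'$, avoiding the rank of the white king if possible. If it succeeds, the reply gives a held position, and Lemma 4.7 applies when the king is in $H$.

It can fail only if $|x-r|=1$, since otherwise there are two safe rows. By reflection, $y\ge j'+2$. If black replies inside $H$, Lemma 4.8 applies. Otherwise he goes to row $t+1$, and $R(r,j'+1)$ is safe. If he is now high, he came from an end of row $t$, next to column $r$, so the rook is aimed. Lemma 4.7 applies again. ∎

**Proposition 4.10.** *Every held position is won.*

*Proof.* Use induction on the number of horizontal halls higher than $A$. Suppose black reaches an exit with the rook aimed. If the king is on the bottom rank of $C$, then $k\ne r$ and Lemma 4.9 applies. Otherwise white lands, and the induction hypothesis applies. So we may assume that black never uses an exit.

By Lemma 4.7 we may also assume that the king is outside $A$. White uses one spare move to lower the rook to row $0$. It now suffices to bring the king into $A$ from above, or to a square directly below $A$.

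Choose a shortest chain of side-adjacent tiles from the king to $A$. Let $H$ be the hall that contains the king's tile and the next tile of the chain. In each quiet position, the king tries to step towards the next tile along an interior line of $H$. If it stands on one of the two boundary lines of $H$, it steps diagonally onto an interior one. Call the destination $p$.

This step does not obstruct a rook aimed from column $a$ or $b$. If $H$ is vertical, $p$ is in an interior column of a tile. If $H$ is horizontal, $p$ is in an interior row of a hall other than $A$, whereas the rook's path meets only $A$, a shaft and a bottom row.

The step is illegal only if black is adjacent to $p$. Then black is in $H$. If $H$ is vertical and meets $A$, the rook's rank crosses $H$ and Lemma 4.9 applies. Otherwise black is in the hall $C$ at the top of his chimney: either $H=C$, or $H$ is vertical and black is on a side square. There are two cases.

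- *The king is in $C$.* White puts the rook in one of the columns $a,b$ that differs from $k$. If it is already there, or if black replies inside $C$, Lemma 4.9 applies. Otherwise black goes to row $h-1\ge2$ and leaves $H$. The rook is not attacked, and it is aimed if black is high. So the king can now step to $p$.
- *The king is not in $C$.* By (F2), $H$ has its lowest tile in $C$, so the king is above $C$. Up to reflection, this forces $n=3$, $p=(a-2,h+2)$ and $(x,y)=(a-1,h+1)$. White moves the rook from one of the columns $a,b$ to the other. Black must move, and no other square of his chimney is adjacent to $p$. The king then steps to $p$.

Thus white either reaches a won position or gains a king step every few moves. The king crosses each tile in at most $n$ steps, so it arrives. ∎

### 4.4. Catching Up with the Rook

**Lemma 4.11.** *If the board is not a single tile with $n\le5$, then every position is won.*

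*Proof.* Say that there is *contact* if

- (α) the rook and black are in a common band, or
- (β) the rook's rank or file is free of the white king and crosses a band that contains black.

A band that is not a hall is a single tile, and the perpendicular band through that tile is a hall. So contact always gives the hypothesis of Lemma 4.9 for some hall. By Proposition 4.10, it suffices to force contact.

After a transposition, the white king is not on the rook's rank. The king will stay where it is, and the rook will preserve this condition. Let $A$ be the horizontal band of the rook.

If black is on an upper or lower sill of $A$, then (β) holds. If he is on a side square adjacent to $A$, say $(b+1,t+1)$, the rook goes to one of the columns $b-1,b-2$ that differs from $k$. This is safe, and every reply gives contact. So suppose that, at white's turns, there is never contact and black is never adjacent to the rook's band.

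Form a graph whose vertices are the horizontal bands and whose edges are the doors between them. Let $\omega$ be a shortest path from the rook's band to black's band, of length $d<N$. When black changes band, append the corresponding edge to $\omega$, unless it retraces the last edge, in which case delete that edge. Every such step does correspond to an edge, because there is no pinch. The walk $\omega$ never becomes empty.

White removes the first edge of $\omega$ in at most two moves. The rook first goes along its rank to an end column of that door other than $k$. It then goes along the file into the next band. Black is not in that band, since (β) fails. So the rook can stop on a row that is neither the king's row nor next to black's square: at most two of the $n\ge3$ rows are excluded.

Now take two consecutive edges of $\omega$ that were both appended by black. They are different doors of one band. The square on which he entered by the first is at distance at least two from the square from which he left by the second. This follows from (F1) if the doors are on the same side, and from $t\ge2$ otherwise. So the two edges were appended at least three moves apart.

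The rook crosses its $i$-th edge by move $2i$. For $i>d$, that edge cannot have been appended before move $3(i-d-1)$. This is impossible for $i>3d+3$. ∎

**Gluing the lemmas.** By Lemmas 4.11 and 3.1, white mates on every board except possibly a single tile with $n\le5$. Theorem 2.1 covers $n=4,5$.

On the $3\times3$ board, neither king can occupy the centre, and a rook there is protected. If the rook is in the centre with white on turn, black is in a corner and a king move stalemates him. From the middle of a side, the rook moves to the centre. If it is in the corner $(0,0)$, then up to transposition black is on $(2,1)$ or $(2,2)$. White plays $R(0,1)$, or $R(1,0)$ if the king occupies $(0,1)$. Lemma 3.1 finishes this case.

This proves Theorem 1.1 apart from the number of moves.

## 5. Further Steps: Length of Play and Sharpness

### 5.1. Length of Play

Lemma 4.11 reaches contact in $O(N)$ moves. Play then follows one rising sequence of halls in Proposition 4.10. After a bounded number of moves in Lemmas 4.7–4.9, it follows a second rising sequence in Proposition 4.6, possibly in another direction.

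For a hall $A$ in such a sequence, let $w(A)$ count its tiles together with the tiles of the shaft, if any, that the rook climbs from it. Within one sequence these sets of tiles are disjoint, so $\sum w(A)\le N$.

The termination arguments in Lemmas 4.3–4.5 give $O(n\,w(A))$ moves for squeezing black out of $A$. Passing from $A$ to the next hall lengthens the king's remaining walk by $O(n\,w(A))$ steps. The initial walk has $O(nN)$ steps, and each step costs a bounded number of moves. Each sequence therefore takes $O(nN)$ moves, and Lemma 3.1 adds a bounded number. All constants are absolute, which completes the proof of Theorem 1.1. ∎

### 5.2. Sharpness

A white king alone cannot drive black out of a $2\times2$ block, since it cannot guard both squares of the block that share a side with his.

**Proposition 5.1.** *On a straight row of $N\ge2$ tiles with $n\ge3$, some positions require at least $nN-3$ moves. For $n\le2$, white cannot mate on a straight row of tiles.*

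*Proof.* Put black in a corner block and the white king at the far end. A rook outside the block attacks at most one of its rows or columns, and an unprotected rook inside it is captured. So black survives until the white king is adjacent to the block, which takes $nN-3$ moves.

For $n=2$ there is no mating position, as Elkies observed [Tha14]. Indeed, the king cannot guard the other square of black's column, and a checking rook covers that square only by standing on it, unprotected. For $n=1$, the king stands between the rook and black in every legal position, and it stays there. ∎

**Proposition 5.2.** *For every $n\ge3$ there is a board with four pinches, and a position on it, from which white cannot force mate.*

*Proof.* Leave out one tile $O$. Attach a straight *arm* of two tiles to each of its four sides, pointing away from $O$. The inner tiles of the arms meet in four pinches. Join the outer ends of the arms by pinch-free staircase corridors that stay away from the arms. Make them so long that neither white piece can get from one arm to another through them in $4n$ moves.

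The $4n$ squares that share a side with $O$ form a cycle of king steps. Number them modulo $4n$, and give each square of an arm the number of the cycle square in its line. A king step within the arms changes the number by at most one. A *shelter* is a $2\times2$ block of an inner tile at one of its pinches.

Start with black in a shelter and the rook in another arm. Black stays in his shelter as long as the rook needs more than $n+1$ moves, on the empty board, to reach his tile. When this distance drops to $n+1$, he runs. Number the cycle so that his tile carries $0,\dots,n-1$ and his shelter carries $0,1$.

If the white king is not on an arm square numbered $-3,\dots,1$, black steps to cycle square $0$, unless he is there already, and then to $-1$. The king cannot guard either square in time.

Otherwise black runs along the cycle to square $n$, raising his number by one at each move. A king that leaves the arms is too far away to interfere. Within the arms, its number exceeds his by at most one at each of his turns. In his own arm, such a king could guard his next square only by being adjacent to him. From the preceding arm it guards no positive cycle square. It cannot reach the following arm, since it cannot pass him and the other way round takes more than $n$ moves.

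So black reaches a shelter in a new tile within $n$ moves, before the rook attacks the old one. The rook then needs more than $4n-(2n+1)\ge n+2$ moves to reach the new tile. Black repeats this forever. ∎

## 6. Related Work

The closest work is [JMM19], which gives a machine-checked proof for square boards and notes that it extends to rectangles. Its strategy derives from that of Bratko [Bra78]. Thanatipanonda [Tha14] records an argument of Elkies that white mates in $O(m+n)$ moves on an $m\times n$ board with $m,n\ge3$, and gives sharp bounds for width three. Our count inside one hall follows Elkies's idea that a bounded number of moves gains a row or a column. Kotěšovec [Kot13] computed the longest mates on square boards and conjectured that they grow like $7n/3$. We make no attempt to optimize constants.

Low and Stamp [LS06] and Kanungo and Low [KL07] studied KRK on a quarter-infinite board. There, as on a rectangle, a line of the rook separates the two sides of the board. We know of no earlier theorem on KRK for planar boards with holes.

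Wästlund [Wäs25] proved that Telesin's method mates with bishop and knight on arbitrarily large square boards with a corner of the bishop's colour. That method maintains an enclosure while spare moves bring up a distant piece, and Lemma 4.2 plays the same role here.

Rooks that cannot cross holes appear in guarding problems on polyominoes, for example in the work of Alpert and Roldán [AR18]. The effect of cycles on pursuit is a classical theme in the game of cops and robbers [AF84]. The projection onto a cycle in Proposition 5.2 is a standard device from that subject.

## 7. Conclusions

King and rook win on every connected, pinch-free board built from $n\times n$ tiles with $n\ge3$. The questions of the introduction have the following answers for these boards.

- *The shape does not matter.* Height replaces the room as the measure of progress.
- *The number of holes does not matter.* It enters neither the outcome nor the bound $O(nN)$.
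- *Width three is enough.* Width two is not, and four pinches can already save black.

The proof was done by hand and has not been checked in a proof assistant. The rules of Section 4.2 are linear conditions on the coordinates and on the parameters $s,e,t,a,b,h$, so they are natural candidates for the SMT-based method of [JMM19]. We have not treated boards whose holes are smaller than a tile, where the check of Lemma 4.1 can come too late.
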